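\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the resolvent theorem\\
for the stopped $M^X/M/c$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $M^X/M/c$ queue stopped when it empties. Li and Zhang
characterized the first $c$ entries of each row of its resolvent as the
unique solution of $c$ linear equations. We prove this theorem, under the
original hypotheses, from one matrix product: the rows of the product are
the equations, and its rank gives uniqueness. Short derivations are then
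given of their results on extinction, on recurrence and equilibrium with
resurrection and catastrophes, and on the Laplace transform of the first
effective catastrophe time.
\end{abstract}

\noindent{\small\textbf{Keywords.} Bulk arrivals, multi-server queue,
resolvent, resurrection, catastrophe.\\
\textbf{AMS Subject Classification.} Primary 60J35; Secondary 60J27, 60K25.}

\section{Introduction}

Many Markovian queues have transition rates that are homogeneous outside a
finite set of states. The transform method reduces such a queue to finitely
many unknowns, and uses the roots of a characteristic equation to complete a
linear system for them. This involves two tasks: deriving the system, and
showing that it is nonsingular. The second is a problem in its own right;
see Gail \emph{et al.}~\cite{GHST} for chains of $M/G/1$ type.

Single-server queues with mass arrivals at idle times and with catastrophes
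were analysed by Chen and Renshaw~\cite{CR97,CR04}. Li and Zhang~\cite{LZ}
passed to $c$ servers. Their main result, \cite[Theorem~2.1]{LZ}, is a
$c\times c$ system for the resolvent of the stopped queue, and the rest of
their analysis is built on it. They fix the initial state, sum the infinitely
many forward equations into a generating function, and evaluate at a root.
Uniqueness of the solution is then stated without an argument for
nonsingularity. Another approach to the resolvent is the theory of skip-free
chains of Choi and Patie~\cite{CP} and Loeffen, Patie and Wang~\cite{LPW}.
It expresses the resolvent through excessive functions of the chain, of its
dual and of a killed chain, which must then be found for the model at hand.

The proof given here performs both tasks in one step, by treating all initial
states together. The right-hand sides of the systems form a matrix $G$ with
$c$ visibly independent columns. The defining identity of the resolvent gives
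$G=FM$, where $F$ contains the unknowns and $M$ is the $c\times c$
coefficient matrix. So the equations hold, and $M$ is invertible. The
generating function of the unknowns is not needed, nor is any elimination or
estimate in $M$. The use of the root is classical and is taken
from~\cite{CR04,LZ}; our contribution is the factorization and the rank
argument. A related idea appears in Cohen and Down~\cite{CD}, who use the
unique solvability of a functional equation to avoid Rouch\'e's theorem.

We now specify the model, in the notation of~\cite{LZ}. Let
$\bE=\{0,1,2,\dots\}$ and let $c\ge1$ be an integer.

\begin{definition}
Let $\beta\ge0$, $h_j\ge0$ $(j\ge1)$ and $b_j\ge0$ $(j\ne1)$ satisfy
\[
 h:=\sum_{j\ge1}h_j<\infty,\qquad b_0>0,\qquad
 0<\sum_{j\ge2}b_j<\infty,
\]
and put $b_1=-\sum_{j\ne1}b_j$. The \emph{stopped $M^X/M/c$ queue} has the
$q$-matrix $Q^*=(q^*_{ij};\,i,j\in\bE)$ with
\begin{equation}\label{eq:Q}
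 q^*_{ij}=
 \begin{cases}
  (i\wedge c)b_0, & i\ge1,\ j=i-1,\\
  b_1-((i\wedge c)-1)b_0, & i\ge1,\ j=i,\\
  b_{j-i+1}, & i\ge1,\ j>i,\\
  0, & \text{otherwise.}
 \end{cases}
\end{equation}
Let $Q_s$ be the conservative $q$-matrix whose only jumps are $0\to j$ at
rate $h_j$ (\emph{resurrection}), and $Q_d$ the one whose only jumps are
$i\to0$, $i\ge1$, at rate $\beta$ (\emph{catastrophes}). Put
$\tilde Q=Q^*+Q_s$ and $Q=Q^*+Q_s+Q_d$.
\end{definition}

No moment condition is imposed on $(b_j)$ or $(h_j)$. All matrices below have
bounded absolute row sums, so their products are associative. We use the
following standard fact (see~\cite{An}). A bounded conservative $q$-matrix
$A$ has transition function $e^{tA}$, and for $\lambda>0$ its resolvent
$\int_0^\infty e^{-\lambda t}e^{tA}\,dt$ is nonnegative, has row sums
$1/\lambda$, and is the two-sided inverse of $\lambda I-A$. We write $\eps_j$
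for the $j$th unit column vector, $\one$ for the column of ones, and $P_i$,
$E_i$ for probability and expectation from the initial state $i$.

Section~2 proves the main theorem and treats extinction. Section~3 adds
resurrection and Section~4 adds catastrophes. The theorems are those
of~\cite{LZ}, but no result of that paper is used in the proofs. We do not
repeat its computations of the mean queue sizes, or of the moments of the
catastrophe time and their asymptotics.

\section{The stopped $M^X/M/c$ queue}

For $|s|\le1$, $1\le k\le c$ and $\lambda>0$, set
\[
 B_k(s)=\sum_{j\ge0}b_js^j+(k-1)b_0(1-s),\qquad
 U_\lambda(s)=B_c(s)-\lambda s .
\]
In this notation, \eqref{eq:Q} says that row $0$ of $Q^*$ vanishes and that
\begin{equation}\label{eq:row}
 \sum_{j\ge0}q^*_{kj}s^j=s^{k-1}B_{k\wedge c}(s),\qquad k\ge1 .
\end{equation}

\begin{lemma}\label{lem:root}
For $\lambda>0$, the function $U_\lambda$ has exactly one zero $u(\lambda)$
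in $[0,1]$, and $0<u(\lambda)<1$.
\end{lemma}

\begin{proof}
It is continuous and convex on $[0,1]$, with $U_\lambda(0)=cb_0>0$ and
$U_\lambda(1)=-\lambda<0$.
\end{proof}

Let $(p^*_{ij}(t))$ be the transition function of $Q^*$ and
$\Phi^*(\lambda)=(\phi^*_{ij}(\lambda))$ its resolvent. The following is the
main theorem.

\begin{theorem}[{\cite[Theorem 2.1]{LZ}}]\label{thm:main}
Let $\lambda>0$, $v=u(\lambda)$ and $i\ge0$. The system
\begin{equation}\label{eq:sys}
 \begin{cases}
 \displaystyle \lambda x_0+\sum_{k=1}^{c-1}v^{k-1}[B_c(v)-B_k(v)]\,x_k=v^i,\\[3mm]
 \displaystyle \lambda x_j-\sum_{k=0}^{c-1}x_kq^*_{kj}=\delta_{ij},
 \qquad 0\le j\le c-2,
 \end{cases}
\end{equation}
has exactly one solution, namely $x_k=\phi^*_{ik}(\lambda)$, $0\le k\le c-1$.
\end{theorem}

\begin{proof}
Let $G$ be the matrix with the $c$ columns
$(v^k)_{k\ge0},\ \eps_0,\dots,\eps_{c-2}$. It has rank $c$, because $v\ne0$.
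By \eqref{eq:row} and $\lambda v=B_c(v)$, row $k$ of $(\lambda I-Q^*)G$ is
\[
 \Big(v^{k-1}[B_c(v)-B_{k\wedge c}(v)],\ \
 (\lambda\delta_{kj}-q^*_{kj})_{0\le j\le c-2}\Big),
\]
with first entry $\lambda$ when $k=0$. This row is zero for $k\ge c$, since
the queue moves down only one step at a time. The remaining rows form a
$c\times c$ matrix $M$, and \eqref{eq:sys} says that $xM$ equals row $i$
of~$G$. With $F$ denoting the first $c$ columns of $\Phi^*(\lambda)$, we
therefore have
\begin{equation}\label{eq:key}
 G=\Phi^*(\lambda)(\lambda I-Q^*)G=FM .
\end{equation}
So row $i$ of $F$ solves \eqref{eq:sys}. It is the only solution, because
$\operatorname{rank}M\ge\operatorname{rank}G=c$.
\end{proof}

\begin{remark}
By \eqref{eq:Q}, the second line of \eqref{eq:sys} reads
$\lambda x_0-b_0x_1=\delta_{i0}$ for $j=0$, and
\[
 [\lambda-b_1+(j-1)b_0]x_j-\sum_{k=1}^{j-1}b_{j-k+1}x_k-(j+1)b_0x_{j+1}
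 =\delta_{ij}
\]
for $1\le j\le c-2$. Thus \eqref{eq:sys} is the system (2.5) of~\cite{LZ}
multiplied by $-1$. For $c=1$ only its first line is present, and $G$ has
only its first column.
\end{remark}

The other columns of the resolvent are obtained by using the vector $(s^k)$
with a general $s$. From now on write $a_k=(c-k)b_0$, so that
$B_c(s)-B_k(s)=a_k(1-s)$. Since $0$ is absorbing,
$\phi^*_{0j}(\lambda)=\delta_{0j}/\lambda$.

\begin{theorem}[{\cite[Theorem 2.2]{LZ}}]\label{thm:gf}
For $\lambda>0$, $i\ge0$ and $|s|\le1$,
\begin{equation}\label{eq:gf}
 U_\lambda(s)\sum_{j\ge1}\phi^*_{ij}(\lambda)s^{j-1}
 =\lambda\phi^*_{i0}(\lambda)-s^i
 +(1-s)\sum_{k=1}^{c-1}a_k\phi^*_{ik}(\lambda)s^{k-1}.
\end{equation}
In particular, with $v=u(\lambda)$,
\begin{equation}\label{eq:phi0}
 \lambda\phi^*_{i0}(\lambda)
 =v^i-(1-v)\sum_{k=1}^{c-1}a_k\phi^*_{ik}(\lambda)v^{k-1},
\end{equation}
and, whenever $U_\lambda(s)\ne0$,
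\[
 \sum_{j\ge0}\phi^*_{ij}(\lambda)s^j
 =\frac{B_c(s)\phi^*_{i0}(\lambda)
 +(1-s)\sum_{k=1}^{c-1}a_k\phi^*_{ik}(\lambda)s^k-s^{i+1}}{U_\lambda(s)} .
\]
\end{theorem}

\begin{proof}
Let $g=(s^k)_{k\ge0}$. By \eqref{eq:row}, the $k$th entry of
$(\lambda I-Q^*)g$ is $\lambda$ for $k=0$ and
$s^{k-1}[a_{k\wedge c}(1-s)-U_\lambda(s)]$ for $k\ge1$. Hence \eqref{eq:gf}
is row $i$ of $g=\Phi^*(\lambda)(\lambda I-Q^*)g$. Taking $s=v$ gives
\eqref{eq:phi0}. For the last formula, multiply \eqref{eq:gf} by $s$ and add
$U_\lambda(s)\phi^*_{i0}(\lambda)$ to both sides.
\end{proof}

We turn to extinction. For $0\le s<1$,
\[
 D(s):=\frac{B_c(s)}{1-s}=cb_0-\sum_{j\ge2}b_j(s+\dots+s^{j-1}).
\]
This function decreases strictly from $cb_0$ to
$-B_c'(1)\in[-\infty,\infty)$. Let $u$ be the smallest zero of $B_c$ in
$[0,1]$. If $B_c'(1)\le0$, then $B_c>0$ on $[0,1)$ and $u=1$. Otherwise
$0<u<1$, and $u$ is the only zero in $[0,1)$.

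Let $\tau_0^*$ be the first time $t\ge0$ at which the $Q^*$-process is at
$0$, and put
\[
 e_i^*=P_i(\tau^*_0<\infty),\qquad
 m_j^*(i)=\int_0^\infty p^*_{ij}(t)\,dt\qquad(i\ge0,\ j\ge1).
\]
Every state $j\ge1$ leads to the absorbing state and is therefore transient.
Hence $m_j^*(i)\le m_j^*(j)<\infty$. As $\lambda\downarrow0$, monotone
convergence gives $\phi^*_{ij}(\lambda)\uparrow m_j^*(i)$ for $j\ge1$, and
$\lambda\phi^*_{i0}(\lambda)=E_ie^{-\lambda\tau_0^*}\uparrow e_i^*$. Entry
$(i,j)$ of $\Phi^*(\lambda)(\lambda I-Q^*)=I$ is a finite sum, and in the
limit it becomes
\begin{equation}\label{eq:fwd0}
 \delta_{0j}e_i^*-\sum_{k=1}^{j+1}m_k^*(i)q^*_{kj}=\delta_{ij},
 \qquad i,j\ge0 .
\end{equation}

\begin{theorem}[{\cite[Theorem 2.3]{LZ}}]\label{thm:ext}
Let $i\ge1$.
\begin{itemize}
\item[\rm(i)] If $B_c'(1)\le0$, then $e_i^*=1$. Otherwise
$e_i^*\le u^i<1$.
\item[\rm(ii)] The vector $(e_i^*,m_1^*(i),\dots,m_{c-1}^*(i))$ is the unique
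solution of the system formed by
\begin{equation}\label{eq:root0}
 e_i^*+(1-u)\sum_{k=1}^{c-1}a_ku^{k-1}m_k^*(i)=u^i
\end{equation}
and the equations \eqref{eq:fwd0} with $0\le j\le c-2$. The other equations
in \eqref{eq:fwd0} determine the remaining $m_k^*(i)$ recursively.
\item[\rm(iii)] If $B_c'(1)\ge0$, then $E_i\tau_0^*=\infty$. Otherwise
\[
 E_i\tau_0^*=-\frac1{B_c'(1)}\Big[i+\sum_{k=1}^{c-1}a_km_k^*(i)\Big].
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda\downarrow0$ in \eqref{eq:gf}. The right side has a finite limit,
so $\sum_{j\ge1}m_j^*(i)s^{j-1}$ is finite at every $s\in[0,1)$ with
$B_c(s)\ne0$. Being nondecreasing in $s$, it is finite on all of $[0,1)$, and
\begin{equation}\label{eq:gf0}
 B_c(s)\sum_{j\ge1}m_j^*(i)s^{j-1}
 =e_i^*-s^i+(1-s)\sum_{k=1}^{c-1}a_km_k^*(i)s^{k-1},\qquad 0\le s<1 .
\end{equation}

(i) If $B_c'(1)\le0$, the left side is nonnegative, and $s\uparrow1$ gives
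$e_i^*=1$. This is \eqref{eq:root0} with $u=1$. Otherwise $s=u$ gives
\eqref{eq:root0}, and so $e_i^*\le u^i$.

(ii) We have shown that the system holds for $i\ge1$. It holds for $i=0$ as
well, since $e_0^*=1$ and $m_k^*(0)=0$. Together these systems read
$G_0=F_0M_0$, where $M_0$ is their common coefficient matrix and $G_0$ is the
matrix $G$ of \eqref{eq:key} with $u$ in place of $v$. As $u\ne0$, both $G_0$
and $M_0$ have rank $c$. The recursion is possible because $q^*_{j+1,j}>0$.

(iii) The case $B_c'(1)>0$ follows from (i). In the other case, divide
\eqref{eq:gf0} by $B_c(s)=(1-s)D(s)$ and let $s\uparrow1$. The left side
tends to $\sum_{j\ge1}m_j^*(i)=E_i\tau_0^*$, while $(1-s^i)/(1-s)\to i$ and
$D(s)\downarrow-B_c'(1)\ge0$.
\end{proof}

\section{The $M^X/M/c$ queue with resurrection}

Let $R(\lambda)=(r_{ij}(\lambda))$ and
$\tilde R(\lambda)=(\tilde r_{ij}(\lambda))$ be the resolvents of $Q$ and
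$\tilde Q$; they coincide when $\beta=0$. Define
\[
 H(s)=\sum_{i\ge1}h_is^i,\qquad \mu_1=\sum_{i\ge1}ih_i\le\infty,\qquad
 L_j(\lambda)=\sum_{i\ge1}h_i\phi^*_{ij}(\lambda).
\]
The next formulas are obtained in~\cite{LZ} from the resolvent decomposition
theorem. Since our $q$-matrices are bounded, the usual identity for the
difference of two inverses is enough. It covers $\beta>0$ at the same time,
which we shall need in Section~4.

\begin{theorem}[{\cite[Theorems 3.1 and 4.1]{LZ}}]\label{thm:res}
Let $\beta\ge0$, $\lambda>0$ and $\nu=\lambda+\beta$. Then
\begin{align}
 r_{00}(\lambda)&=\Big[\lambda+\lambda\sum_{j\ge1}L_j(\nu)\Big]^{-1},
 \label{eq:r00}\\
 r_{i0}(\lambda)&=r_{00}(\lambda)\Big[b_0\phi^*_{i1}(\nu)
 +\beta\sum_{j\ge1}\phi^*_{ij}(\nu)\Big]\qquad(i\ge1),\label{eq:ri0}\\
 r_{ij}(\lambda)&=\phi^*_{ij}(\nu)+r_{i0}(\lambda)L_j(\nu)
 \qquad(i\ge0,\ j\ge1).\label{eq:rij}
\end{align}
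\end{theorem}

\begin{proof}
Since $Q_d=\beta(\one\eps_0^{\top}-I)$, we have
$(\nu I-Q^*)-(\lambda I-Q)=Q_s+\beta\one\eps_0^{\top}$. Therefore
\[
 R(\lambda)-\Phi^*(\nu)
 =R(\lambda)\,(Q_s+\beta\one\eps_0^{\top})\,\Phi^*(\nu).
\]
For $j\ge1$ we have $\phi^*_{0j}(\nu)=0$, so entry $(i,j)$ of this identity
is \eqref{eq:rij}. Put $T_i=\sum_{j\ge1}\phi^*_{ij}(\nu)$. Summing
\eqref{eq:rij} over $j\ge1$ gives
\[
 r_{i0}(\lambda)\Big[\lambda+\lambda\sum_{j\ge1}L_j(\nu)\Big]=1-\lambda T_i .
\]
As $T_0=0$, this proves \eqref{eq:r00}. It also proves \eqref{eq:ri0},
because $1-\lambda T_i=\nu\phi^*_{i0}(\nu)+\beta T_i$, and column $0$ of
$\Phi^*(\nu)(\nu I-Q^*)=I$ gives $\nu\phi^*_{i0}(\nu)=b_0\phi^*_{i1}(\nu)$
for $i\ge1$.
\end{proof}

Suppose now that $h>0$, so that $Q$ is irreducible. Recall (see~\cite{An})
that such a process is recurrent if and only if $r_{00}(\lambda)\to\infty$ as
$\lambda\downarrow0$. It is positive recurrent if and only if
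$\lim_{\lambda\downarrow0}\lambda r_{00}(\lambda)>0$, and its equilibrium
distribution is then
$\pi_j=\lim_{\lambda\downarrow0}\lambda r_{0j}(\lambda)$. For $j\ge1$ put
\[
 L_j(0)=\rho_j:=\sum_{i\ge1}h_im_j^*(i)\le h\,m_j^*(j)<\infty .
\]
By \eqref{eq:r00}, \eqref{eq:rij} and monotone convergence, the $Q$-process
is positive recurrent exactly when $\sum_{j\ge1}L_j(\beta)<\infty$, and in
that case
\begin{equation}\label{eq:pi}
 \pi_0=\Big[1+\sum_{j\ge1}L_j(\beta)\Big]^{-1},\qquad
 \pi_j=\pi_0L_j(\beta)\quad(j\ge1).
\end{equation}

\begin{theorem}[{\cite[Theorems 3.2 and 3.3]{LZ}}]\label{thm:rec}
Let $h>0$.
\begin{itemize}
\item[\rm(i)] The $\tilde Q$-process is recurrent exactly when
$B_c'(1)\le0$.
\item[\rm(ii)] It is positive recurrent exactly when $B_c'(1)<0$ and
$\mu_1<\infty$.
\item[\rm(iii)] In the positive recurrent case its equilibrium distribution
is
\[
 \tilde\pi_0=\frac{-B_c'(1)}{-B_c'(1)+\mu_1+\sum_{k=1}^{c-1}a_k\rho_k},
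 \qquad \tilde\pi_j=\tilde\pi_0\rho_j\quad(j\ge1),
\]
where $b_0\rho_1=h$ and $\sum_{k=1}^{j+1}\rho_kq^*_{kj}=-h_j$ for $j\ge1$.
Moreover, for $0\le s<1$,
\[
 \sum_{j\ge0}\tilde\pi_js^j
 =\tilde\pi_0\Big[1+\frac{s(h-H(s))}{B_c(s)}\Big]
 +\frac{1-s}{B_c(s)}\sum_{k=1}^{c-1}a_k\tilde\pi_ks^k .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:r00} with $\beta=0$,
\[
 \frac1{\tilde r_{00}(\lambda)}
 =\lambda+\sum_{i\ge1}h_i\big(1-\lambda\phi^*_{i0}(\lambda)\big)
 \longrightarrow\sum_{i\ge1}h_i(1-e_i^*)\qquad(\lambda\downarrow0).
\]
Now apply Theorem~\ref{thm:ext}(i).

(ii) We have $\sum_{j\ge1}\rho_j=\sum_{i\ge1}h_iE_i\tau_0^*$. By
Theorem~\ref{thm:ext}(iii), this is infinite if $B_c'(1)\ge0$, and equals
$-\big(\mu_1+\sum_{k=1}^{c-1}a_k\rho_k\big)/B_c'(1)$ otherwise.

(iii) Insert the last value in \eqref{eq:pi} to get $(\tilde\pi_j)$. For the
recursion and the generating function, multiply \eqref{eq:fwd0} and
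\eqref{eq:gf0} by $h_i$ and sum over $i\ge1$, using $e_i^*=1$.
\end{proof}

\section{The $M^X/M/c$ queue with resurrection and catastrophes}

In this section $\beta>0$. Let $\tau_0$ be the hitting time of $0$ for the
$Q$-process. We begin with the case without resurrection.

\begin{theorem}[{\cite[Theorem 4.2]{LZ}}]
Let $h=0$, $\beta>0$, $\lambda>0$ and $i\ge1$. With $\phi^*_{i0}$ given by
\eqref{eq:phi0},
\[
 \int_0^\infty e^{-\lambda t}P_i(\tau_0\le t)\,dt
 =\frac{\beta}{\lambda(\lambda+\beta)}+\phi^*_{i0}(\lambda+\beta),
 \qquad
 E_i\tau_0=\frac1\beta-\phi^*_{i0}(\beta).
\]
In particular $\tau_0$ is almost surely finite.
\end{theorem}

\begin{proof}
The state $0$ is absorbing and every $L_j$ vanishes. By \eqref{eq:rij},
\[
 \int_0^\infty e^{-\lambda t}P_i(\tau_0>t)\,dt=\sum_{j\ge1}r_{ij}(\lambda)
 =\frac1{\lambda+\beta}-\phi^*_{i0}(\lambda+\beta).
\]
Subtract this from $1/\lambda$ for the first formula, and let
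$\lambda\downarrow0$ for the second.
\end{proof}

\begin{theorem}[{\cite[Lemma 4.1, Theorems 4.3 and 4.4]{LZ}}]
Let $h>0$, $\beta>0$ and $v=u(\beta)$. The vector
$(L_0(\beta),\dots,L_{c-1}(\beta))$ is the unique solution of \eqref{eq:sys}
with $\lambda$, $v^i$, $\delta_{ij}$ replaced by $\beta$, $H(v)$, $h_j$,
where $h_0:=0$. The $Q$-process is positive recurrent, with
$\pi_j=\pi_0L_j(\beta)$ for $j\ge1$ and
\[
 \pi_0=\beta\Big[\beta+h-H(v)
 +(1-v)\sum_{k=1}^{c-1}a_kL_k(\beta)v^{k-1}\Big]^{-1}.
\]
For $|s|\le1$ with $U_\beta(s)\ne0$,
\[
 \sum_{j\ge0}\pi_js^j=\pi_0\Big[1+\frac{s(H(v)-H(s))}{U_\beta(s)}\Big]
 +\sum_{k=1}^{c-1}a_k\pi_k\,
 \frac{s^k(1-s)-sv^{k-1}(1-v)}{U_\beta(s)} .
\]
\end{theorem}

\begin{proof}
Take $\lambda=\beta$ in \eqref{eq:sys}, \eqref{eq:gf} and \eqref{eq:phi0},
multiply by $h_i$, and sum over $i\ge1$. From \eqref{eq:sys} we get the
stated system, whose matrix is the invertible matrix $M$. The other two
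identities become
\begin{align*}
 U_\beta(s)\sum_{j\ge1}L_j(\beta)s^{j-1}
 &=\beta L_0(\beta)-H(s)+(1-s)\sum_{k=1}^{c-1}a_kL_k(\beta)s^{k-1},\\
 \beta L_0(\beta)&=H(v)-(1-v)\sum_{k=1}^{c-1}a_kL_k(\beta)v^{k-1}.
\end{align*}
Since $\sum_{j\ge1}L_j(\beta)=h/\beta-L_0(\beta)$ is finite, the process is
positive recurrent and \eqref{eq:pi} applies. Substituting the two displayed
identities gives $\pi_0$ and the generating function.
\end{proof}

Finally, call a catastrophe \emph{effective} if it occurs while the queue is
nonempty, and let $C$ be the time of the first one. Following Di Crescenzo
\emph{et al.}~\cite{DGNR}, redirect these jumps to a new absorbing state
$-1$. Let $Q_M$ be the resulting $q$-matrix on $\{-1\}\cup\bE$, and
$(\eta_{jn}(\lambda))$ its resolvent. Then $C$ is distributed as the
absorption time, so $E_je^{-\lambda C}=\lambda\eta_{j,-1}(\lambda)$.

The next formulas were found for birth--death processes
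in~\cite[Theorem~3.1]{DGNR}. There and in~\cite{LZ} they are derived by
inserting trial solutions into the forward equations, with separate cases for
the initial state. They are an instance of the Sherman--Morrison formula for
a rank-one perturbation, and we prove them that way.

\begin{theorem}[{\cite[Theorem 4.5]{LZ}}]
Let $\beta>0$, $\lambda>0$ and $\nu=\lambda+\beta$. For $j,n\in\bE$,
\begin{align*}
 \eta_{jn}(\lambda)&=\tilde r_{jn}(\nu)
 +\frac{\beta\,\tilde r_{j0}(\nu)\,\tilde r_{0n}(\nu)}
 {1-\beta\tilde r_{00}(\nu)},\\
 \eta_{j,-1}(\lambda)&=\frac\beta\nu
 \Big[\frac1\lambda-\frac{\tilde r_{j0}(\nu)}{1-\beta\tilde r_{00}(\nu)}\Big].
\end{align*}
\end{theorem}

\begin{proof}
The $\bE\times\bE$ block of $\lambda I-Q_M$ is
$(\nu I-\tilde Q)-\beta\eps_0\eps_0^{\top}$. Because $-1$ is absorbing, the
block $\eta=(\eta_{jn}(\lambda);\,j,n\in\bE)$ satisfies
$\eta\,[(\nu I-\tilde Q)-\beta\eps_0\eps_0^{\top}]=I$. Multiplying on the
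right by $\tilde R(\nu)$ gives
\begin{equation}\label{eq:eta}
 \eta_{jn}(\lambda)
 =\tilde r_{jn}(\nu)+\beta\,\eta_{j0}(\lambda)\,\tilde r_{0n}(\nu).
\end{equation}
Since $\beta\tilde r_{00}(\nu)\le\beta/\nu<1$, the case $n=0$ yields
$\eta_{j0}(\lambda)=\tilde r_{j0}(\nu)/(1-\beta\tilde r_{00}(\nu))$, and the
first formula follows. Summing \eqref{eq:eta} over $n\in\bE$ gives
$1/\lambda-\eta_{j,-1}(\lambda)=(1+\beta\eta_{j0}(\lambda))/\nu$, which is
the second.
\end{proof}

\end{document}
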